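\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Meet}{\mathsf{Meet}}
\newcommand{\Cert}{\mathsf{Certify}}
\newcommand{\RAC}{\mathsf{RAC}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}

\title{Cost Aware Best Arm Identification at Every Confidence Level:\\ The Price of Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best arm identification when every pull has a random cost of unknown law. Kanarios, Zhang and Ying showed that the optimal expected cost is asymptotic to $T^*\log(1/\delta)$ for a fixed instance with costs in $[\ell,1]$, $\ell>0$. We give a $\delta$-PAC algorithm whose expected cost is at most $(1+\varepsilon)T^*\log(1/\delta)+C_\varepsilon R$ for every $\delta$ and all nonnegative costs of positive mean and finite variance. The constant depends on neither the number of arms, the gaps, nor the costs. The remainder $R$ has an entropy term, an iterated logarithm charged to a single arm, and the sum of the variance-to-mean ratios of the costs. None of the three can be deleted. For Gaussian rewards, we show that (i) random costs can be a factor of order $\log K$ more expensive than deterministic costs with the same means, and (ii) the constant $T^*$ is attainable uniformly over cost laws on $[\ell,1]$ if and only if $\ell\log(1/\delta)\to\infty$, and becomes $2T^*$ when $\ell\log(1/\delta)\to0$.
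\end{abstract}

\section{Introduction}

In best arm identification (BAI), an agent samples $K$ arms until it can name the one with the largest mean reward, with error probability at most $\delta$. Experiments on different arms seldom cost the same, and what they cost is often learned only by running them. \citet{KZY} modelled this as \emph{Cost Aware Best Arm Identification} (CABAI). Their main theorem says that, for costs in $[\ell,1]$, the total cost $J$ of their algorithm $\mathsf{CTAS}$ satisfies
\begin{equation}\label{eq:old}
\limsup_{\delta\to0}\ \E J/\log(1/\delta)\le T^*,
\end{equation}
and they show that the constant $T^*$ is optimal.

\head{Beyond the Limit} The constant $T^*$ sees the costs only through their means. This is because \eqref{eq:old} fixes the instance first, so that learning the costs is eventually free. The theorem does not say when the limit becomes relevant, how that depends on $K$, $\ell$ and the gaps, or whether the randomness of the costs matters before then.

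\head{Our Contributions} Let $c_a$, $\sigma_a^2$ and $\Delta_a$ be the mean cost, cost variance and gap of arm $a$. Call $h_a=c_a/\Delta_a^2$ its \emph{price}, and put $H=\sum_ah_a$ and $h=\max_ah_a$. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
\[
\E J\le(1+\varepsilon)T^*\log\frac1\delta+C_\varepsilon\Big(H(1+\Ent)+h\log\log(16+h)+\sum_a\frac{\sigma_a^2}{c_a}+1\Big)\qquad\text{for all }\delta .
\]
Here $\Ent\le\log\log K+O(1)$ is the entropy of the dyadic classes of prices, and $C_\varepsilon$ depends only on $\varepsilon$ and a lower bound on the reward variance. As a corollary, \eqref{eq:old} holds for all nonnegative costs with finite mean. Theorem~\ref{thm:var} shows that the variance term is necessary. Theorem~\ref{thm:thr} determines exactly how fast $\ell$ may vanish before the constant $T^*$ is lost. Table~\ref{tab} compares the guarantees.

\begin{table}[h]\centering
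\begin{tabular}{lccc}\toprule
&Costs&Range of $\delta$&Leading constant\\\midrule
\citet{KZY}&random, in $[\ell,1]$&$\delta\to0$&$T^*$\\
\citet{Wu}&random, free arms allowed&$\delta\to0$&$T^*$\\
\citet{AKL,YZZ}&all equal to $1$&non-asymptotic&$C\,T^*$\\
Theorem~\ref{thm:main}&random, finite variance&non-asymptotic&$(1+\varepsilon)T^*$\\
Corollary~\ref{cor}&random, finite mean&$\delta\to0$&$T^*$\\\bottomrule
\end{tabular}
\caption{Upper bounds on the expected cost.}\label{tab}
\end{table}

\subsection{Related Work}

\head{BAI with Costs} $\mathsf{CTAS}$ adapts Track-and-Stop \citep{GK}. \citet{Wu} extend it to pairwise exploration tasks and to arms of zero cost, and \citet{GKN} treat dueling feedback. The optimality guarantees in this line are asymptotic. With a fixed resource budget, \citet{LC} found that stochastic consumption can be harder than deterministic consumption. Theorems~\ref{thm:var} and~\ref{thm:thr} give separations of this kind at fixed confidence.

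\head{BAI with Fixed Confidence} For unit costs, \citet{DKM} and \citet{PBC} give non-asymptotic bounds with leading constant $T^*$, whose remainders have polynomial factors in $K$. Up to universal constants, the unit-cost complexity is given by the gap entropy. This was conjectured by \citet{CL}, nearly proved by \citet{CLQ}, and settled by \citet{AKL} and \citet{YZZ}. At unit costs, Theorem~\ref{thm:meet} recovers the single-algorithm bound of the last two papers by a different construction.

\head{Borrowed Techniques} Sharing the error probability in proportion to sampling effort comes from \citet{CL} and \citet{CLQ}. Lemma~\ref{lem:count} adapts to costs the two-arm exchange argument of \citet{AKL} and \citet{YZZ}. Returning the arm that an optimistic rule uses most follows \citet{JMNB}. Our final test is a likelihood ratio test \citep{Ch,GK} calibrated by Fisher's combination of two $p$-values. Count-based priors, doubling, interleaving with a backup algorithm, and the change of measure in Lemma~\ref{lem:com} are standard.

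\section{Preliminaries}

There are $K\ge2$ arms. A pull of arm $a$ returns a reward of mean $\mu_a$ and an independent cost. Different pulls are independent.

\begin{assumption}[Natural Exponential Family]\label{ass:rew}
The rewards belong to a known one-parameter natural exponential family, indexed by its mean in an interval $I\subset[0,1]$. Its variance function satisfies $0<V\le1$ on $I$.
\end{assumption}
This covers Bernoulli and Poisson rewards, and Gaussian rewards, which always have unit variance and $I=[0,1]$ below. Any other bound on $V$ reduces to $1$ by rescaling.

\begin{assumption}[Finite Variance]\label{ass:cost}
The cost of arm $a$ is nonnegative, with mean $c_a>0$ and variance $\sigma_a^2<\infty$. The agent knows nothing else about it.
\end{assumption}

\head{Problem Formulation} The best arm $\star$ is unique, and $a_2$ denotes a runner-up. Put $\Delta_a=\mu_\star-\mu_a$ for $a\ne\star$, and $\Delta_\star=\Delta=\Delta_{a_2}$. Let $N_a$ be the number of pulls of $a$ and $J$ the total cost at stopping. By Wald's identity, $\E J=\sum_ac_a\E N_a$. We write $L=\log(1/\delta)$.

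\begin{definition}
An algorithm is $\delta$-PAC if, on every instance, it stops almost surely and returns $\star$ with probability at least $1-\delta$.
\end{definition}

The Kullback--Leibler divergence is $d(x,\lambda)=\int_x^\lambda(u-x)V(u)^{-1}du\ge(x-\lambda)^2/2$. Let $d^+=d\,\mathbf 1_{x>\lambda}$ and $d^-=d\,\mathbf 1_{x<\lambda}$. Empirical means are clipped to the closure of $I$. For the empirical mean $\hat\mu_m$ of $m$ rewards of mean $\mu$, the Chernoff bound and its maximal form give, for $z\ge0$ and $w>0$,
\begin{equation}\label{eq:ch}
\P\big(m\,d^\pm(\hat\mu_m,\mu)>z\big)\le e^{-z},\qquad \P\big(\exists m\ge n:\pm(\hat\mu_m-\mu)>w\big)\le e^{-nw^2/2}.
\end{equation}
Hence the last $m$ with $\hat\mu_m>\mu+w$ (zero if there is none) has mean at most $2/w^2$.

\head{Instance Dependent Constants} Let $v\in(0,1]$ be a lower bound for $V$ on $[\min_a\mu_a,\mu_\star]$, so that $d(x,\lambda)\le(x-\lambda)^2/(2v)$ there. With the convention $\infty\cdot0=0$, let
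\[
G_a(n,m)=\min_{\lambda\in[\mu_a,\mu_\star]}\{n\,d(\mu_\star,\lambda)+m\,d(\mu_a,\lambda)\}.
\]
Call $y\in[0,\infty)^K$ \emph{feasible} if $G_a(y_\star,y_a)\ge1$ for all $a\neq\star$. The constant of \citet{KZY} is $T^*=\inf\{\sum_ac_ay_a:y\text{ feasible}\}$; their weights are $w_a\propto c_ay_a$. Every feasible $y$ has $y_a\ge2v/\Delta_a^2$, and $y_a=4/\Delta_a^2$ is feasible. Thus
\begin{equation}\label{eq:TH}
2vH\le T^*\le4H .
\end{equation}
The \emph{class} of arm $a$ is $i_a=\lceil\log_2h_a\rceil$. Let $H_i$ be the total price of class $i$, and set
\[
\Ent=\sum_i\frac{H_i}H\log\frac H{H_i},\qquad D=\sum_a\frac{\sigma_a^2}{c_a},\qquad R=H(1+\Ent)+h\log\log(16+h)+D+1 .
\]
For costs in $[0,1]$ we have $D\le K$, and for deterministic costs $D=0$. The classes at least $k$ below the top one carry at most a fraction $2K2^{-k}$ of $H$. Comparison with a geometric law then gives $\Ent\le1+\log(4+\log_2K)$. The letter $C$ denotes a universal constant that may change from line to line.

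\section{Lower Bound}

Every $\delta$-PAC algorithm satisfies \citep[Theorem~1 and its proof]{KZY}
\begin{equation}\label{eq:lb}
\E J\ge T^*\,\mathrm{kl}(\delta,1-\delta)\ge T^*\log\frac1{2.4\,\delta},
\end{equation}
where $\mathrm{kl}$ is the Bernoulli divergence. This section shows what \eqref{eq:lb} misses. Rewards are Gaussian throughout, and the proofs are in Appendix~\ref{app:lb}.

\begin{theorem}[Cost Variance]\label{thm:var}
For every large $K$ there is a finite family of instances with Bernoulli costs, all with $H\le CK/\log K$, $\Ent=0$, $h\le1$ and $D\le K$, such that every $\frac18$-PAC algorithm has $\E J\ge K/32$ on one of them.
\end{theorem}

If these costs are replaced by their means, Theorem~\ref{thm:meet} gives $\E J\le CK/\log K$ at $\delta=1/8$. So randomness alone costs a factor of order $\log K$, and $D$ cannot be replaced by $o(D)$ in $R$.

\head{How Small Can $\ell$ Be} Random costs can also change the leading constant. Fix $\boldsymbol\mu$, and let $\rho(\delta,\ell)$ be the infimum over $\delta$-PAC algorithms of the supremum, over cost laws on $[\ell,1]$, of $\E J/(T^*L)$.

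\begin{theorem}[Sharp Threshold]\label{thm:thr}
Let $\delta\to0$ with $\ell=\ell(\delta)\in(0,1]$. Then $\rho(\delta,\ell)\to1$ if and only if $\ell L\to\infty$. If $\ell L\to0$, then $\rho(\delta,\ell)\to2$.
\end{theorem}

\head{The Other Two Terms} The iterated logarithm is needed already for two arms of unit cost \citep{Fa,JMNB}. The entropy term is needed for every cost vector, even a known one. At unit costs, the next statement is due to \citet{AKL} and \citet{YZZ}.

\begin{theorem}[Price Entropy]\label{thm:ent}
Fix deterministic costs with $c_1=\min_ac_a$, and numbers $g_2,\dots,g_K\ge\max_ac_a$. For each permutation $\pi$ of $\{2,\dots,K\}$, let $\mu_1=1$ and $\mu_a=1-\sqrt{c_a/g_{\pi(a)}}$ for $a\ge2$. If $\delta\le1/8$, every $\delta$-PAC algorithm has $\E J\ge H(L+\Ent)/C$ on one of these instances.
\end{theorem}

\section{An Algorithm with Universal Constants}

We first obtain the bound up to a constant factor. The algorithm never estimates a mean cost. It is driven by \emph{spend}, the sum of the costs actually paid. Every call of a routine uses fresh pulls. Within a call, $S_a(m)$ is the spend on the first $m$ pulls of $a$, and $\hat\mu_{a,m}$ is their empirical mean reward.

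\head{Scans} A \emph{scan} of integer resolution $q\ge2$ goes through a list of arms and pulls the current arm until it is dismissed. Pull $m$ of arm $a$ is a \emph{checkpoint} if $\lfloor q\log_2S_a(m)\rfloor>\lfloor q\log_2S_a(m-1)\rfloor$, where $\log0=-\infty$. Its \emph{level} is $j=\lfloor\log_2S_a(m)\rfloor\in\mathbb Z$.

When the scan reaches $a$, let $W_a$ be one plus its spend so far. Let $k_j$ be one plus the number of earlier arms on which it spent at least $2^j$. A checkpoint of level $j$ has \emph{penalty} $\gamma=\log(q/p_a(j))$, where
\[
p_a(j)=\frac{k_j2^j}{6W_a}\ \text{ if }2^j\le W_a,\qquad p_a(j)=\frac1{6(j-\lfloor\log_2W_a\rfloor)^2}\ \text{ otherwise.}
\]
Thus levels at which earlier arms spent much receive small penalties. We have $\sum_j(k_j-1)2^j\le2W_a$, so $\sum_jp_a(j)\le(2+2+\pi^2/6)/6<1$. Each level has at most $q$ checkpoints, so
\begin{equation}\label{eq:kraft}
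\textstyle\sum_{\text{checkpoints of }a}e^{-\gamma}\le1 .
\end{equation}

\head{Finding a Candidate} The routine $\Find(B)$ gives every arm the index $+\infty$ and proceeds in \emph{turns}. A turn pulls an arm of largest index until that arm's spend is positive and both its spend and its number of pulls have at least doubled. Suppose the turn has $n$ pulls with empirical mean $\hat\mu$, and ends with $\lfloor\log_2S_a\rfloor=j$. If it is the $k$-th turn, over all arms, to end at this level $j$, the index becomes
\[
\hat\mu+\sqrt{2\gamma/n},\qquad\gamma=\log\frac{200B}{k2^j}.
\]
As soon as the total spend reaches $B$, the routine stops without an update and returns an arm of largest spend.

\head{Sampling Rule} The algorithm $\Meet(\delta)$ has three threads. The next pull always goes to a thread of least spend.
\begin{itemize}
\item The \emph{floor thread} maintains a number $F$, initially $-\infty$. In epoch $t=1,2,\dots$, let $B_t$ be one plus its spend so far. It calls $\Find(B_t)$ and then pulls the returned arm until these new pulls have cost at least $B_t$. If there are $n$ of them, with empirical mean $\hat\mu$, it sets $F\leftarrow\max\{F,\hat\mu-\sqrt{2\log(4t^2/\delta)/n}\}$.
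\item Two scans of resolution $2$ run through the lists $1,\dots,K$ and $K,\dots,1$. A scan dismisses its current arm $a$ as soon as some checkpoint $m$ of $a$ satisfies $\hat\mu_{a,m}+\sqrt{2(\gamma+\log(4/\delta))/m}<F$. This is rechecked after every pull of any thread.
\end{itemize}

\head{Stopping Rule and Decision Rule} Dismissals are executed one at a time. The algorithm stops when the two scans have the same current arm, and returns that arm.

\begin{proposition}[$\delta$-PAC]\label{prop:meet}
If $\mu_{a'}\ge\mu_a$ for some $a'\ne a$, then $\Meet(\delta)$ returns $a$ with probability at most $\delta$. This holds also when the best arm is not unique.
\end{proposition}

\begin{theorem}\label{thm:meet}
Under Assumptions~\ref{ass:rew} and~\ref{ass:cost}, for every $\delta\in(0,1)$, $\Meet(\delta)$ stops almost surely and $\E J\le C(HL+R)$.
\end{theorem}

\section{Cost Optimal Algorithm}

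To reach the constant $T^*$ we must choose one number well, namely how often to pull the best arm. A sequential test then finds the right number of pulls for each other arm. We choose that number by rehearsing the test at a lower confidence, so optimal proportions are never computed. Fix $v\in(0,1]$ and an integer $q\ge8/v$, and put $\eta=1/q$ and $\kappa=1+8\eta/v$.

\head{The Test} For $b>0$, let $\beta>0$ solve $(1+\beta)e^{-\beta}=e^{-b}$. The routine $\Cert(\hat a,n,b)$ pulls $\hat a$ exactly $n$ times and then scans the other arms with resolution $q$. It dismisses $a$ at a checkpoint $m$ if
\begin{equation}\label{eq:test}
\inf_{\lambda\in I}\Big\{n\,d^+(\hat\mu_{\hat a,n},\lambda)+\big(m\,d^-(\hat\mu_{a,m},\lambda)-\gamma\big)_+\Big\}\ge\beta ,
\end{equation}
and it ends when all of them are dismissed. The positive part makes arm $a$ pay its own penalty, which matters when $\hat a$ is expensive.

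\head{Sampling Rule} Put $\bar L=\log(2/\delta)$ and $b=\eta^3\bar L$. The main thread of \emph{Rehearse And Certify} ($\RAC$) has three steps.
\begin{enumerate}
\item Run $\Meet(e^{-b})$. Let $\hat a$ be its answer and $J_1>0$ its spend.
\item Start one \emph{trial} for each $s=J_1(1+\eta)^k$ with $k\in\mathbb Z$ and $\eta^3\le(1+\eta)^k\le1/\eta$. The trial pulls $\hat a$ until its spend reaches $s$, say $n_s$ times, and continues as $\Cert(\hat a,n_s,b)$ using these pulls. The next pull always goes to a trial of least spend. When the first trial ends, abandon the others and let $n$ be its value of $n_s$.
\item Run $\Cert(\hat a,\lceil\kappa^4n\bar L/b\rceil,\bar L)$. If it ends, answer $\hat a$.
\end{enumerate}
A backup thread runs $\Meet(\delta/2)$. It gets the next pull exactly when its spend is at most $\eta$ times that of the main thread.

\head{Stopping Rule and Decision Rule} $\RAC$ stops as soon as either thread answers, and returns that answer.

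\begin{proposition}[$\delta$-PAC]\label{prop:rac}
If $\mu_a\ge\mu_{\hat a}$ for some $a\ne\hat a$, then $\Cert(\hat a,n,b)$ ends with probability at most $e^{-b}$. The algorithm $\RAC$ is $\delta$-PAC, whether or not $v$ is a valid bound on the variance.
\end{proposition}

\begin{theorem}[Expected Upper Bound]\label{thm:main}
For every $v\in(0,1]$ there is a constant $C_v$ with the following property. For every $\varepsilon\in(0,1]$ there is $q=q(v,\varepsilon)$ such that $\RAC$ satisfies
\[
\E J\le(1+\varepsilon)\,T^*\log(1/\delta)+C_v\,\varepsilon^{-13}R
\]
for all $\delta\in(0,1)$, all $K$, and all instances that satisfy Assumptions~\ref{ass:rew} and~\ref{ass:cost} and have $V\ge v$ on $[\min_a\mu_a,\mu_\star]$.
\end{theorem}

For Gaussian rewards $v=1$, so the constant is universal. Since the bound is uniform in the costs, truncation removes the remaining conditions from the asymptotic statement.

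\begin{corollary}\label{cor}
Under Assumption~\ref{ass:rew} there are $\delta$-PAC algorithms, depending only on $\delta$ and the reward family, that satisfy \eqref{eq:old} on every instance whose costs are nonnegative with finite, possibly zero, means.
\end{corollary}

\section{Conclusion}

The optimal cost of CABAI is attainable within a factor $1+\varepsilon$ at every confidence level, up to a remainder in which the cost laws enter only through their means and $D$. Our lower bounds concern Gaussian rewards and are worst-case over families, so they do not show that $R$ is optimal at each instance. We have not optimized the constants or the power of $\varepsilon$.

\appendix

\section{Proofs for the Lower Bound Theorems}\label{app:lb}

We view the rewards and costs of each arm as infinite sequences drawn in advance. If $\mu_{a'}\ge\mu_a$ for some $a'\ne a$, a $\delta$-PAC algorithm returns $a$ with probability at most $\delta$, even in case of ties. Indeed, such a mean vector is a limit of vectors whose unique best arm is not $a$, and the probability of returning $a$ by a given time is continuous in the means.

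\subsection{Proofs of Theorems~\ref{thm:var} and~\ref{thm:ent}}

Arm $1$ has mean $1$. Arms $a=2,\dots,K$ have weights $w_a>0$ and receive the \emph{types} $r=2,\dots,K$ by a uniformly random bijection. An arm $a$ of type $r$ has gap $\sqrt{w_a/g_r}\le1$, and we put $u_r=N_a\Delta_a^2=w_aN_a/g_r$. Probabilities include the bijection. There are two cost models.
\begin{enumerate}
\item[(i)] Each arm has a deterministic cost that does not depend on its type.
\item[(ii)] The arm of type $r$ has Bernoulli$(x/g_r)$ costs, for a fixed $x>0$. Arm $1$ has a fixed cost law.
\end{enumerate}
For $\alpha\ge1$, let $A_r$ be the event that the algorithm returns $1$, that $u_r\le\alpha$, and, in model (ii), that every observed cost of the arm of type $r$ is zero. Call $r$ \emph{$\alpha$-light} if $\P(A_r)\ge3/4$.

\begin{lemma}\label{lem:count}
For a $\frac18$-PAC algorithm, $\lceil\log_2g_r\rceil$ takes at most $e^{7\alpha}$ values on the $\alpha$-light types.
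\end{lemma}
\begin{proof}
Choose one light type for each value, and let $r_0$ be the chosen type with the smallest $g$. Let $r$ be another chosen type. Raising the mean of the arm of type $r$ to $1$ changes the law of its first $\lfloor1/(16\Delta_a^2)\rfloor$ rewards by at most $1/8$ in total variation, by Pinsker's inequality. After this change, $1$ is returned with probability at most $1/8$. So $\P(\text{return }1,\ u_r<1/16)\le1/4$, and $E_r=A_{r_0}\cap A_r\cap\{u_r\ge1/16\}$ has probability at least $1/4$.

Now modify the instance. Give the arm of type $r$ a special type with mean $1$, and give the arm of type $r_0$ the type $r$. In model (ii) the special type has zero cost. The result is a uniformly random assignment of the types, with $r_0$ replaced by the special type. Its law $\mathbb Q$ does not depend on $r$.

Fix the bijection, and regard $E_r$ as a set of histories. It involves at most $\alpha/\Delta_a^2$ rewards of each modified arm $a$, and that arm's mean moves by at most $\Delta_a$. So the likelihood ratio of these rewards has second moment at most $e^{2\alpha}$. By Cauchy--Schwarz, changing the means takes the probability of $E_r$ from $p$ to at least $p^2e^{-2\alpha}$. In model (ii) both cost parameters decrease. This can only increase the probability, since both arms show only zero costs on $E_r$. Averaging over the bijection with Jensen's inequality gives
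\[
\mathbb Q\big(\text{the algorithm stops and the special arm has }w_aN_a\in[g_r/16,\alpha g_r]\big)\ge e^{-2\alpha}/16 .
\]
A point lies in at most $6+\log_2\alpha$ of these intervals. So there are at most $1+16e^{2\alpha}(6+\log_2\alpha)\le e^{7\alpha}$ chosen types.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:var}}]
Use model (ii) with $\alpha=(\log K)/14\ge1$, $x=1/\alpha$, $w_a=1$ and $g_r=2^r$. Give arm $1$ Bernoulli$(x/g_K)$ costs. Every price equals $1/\alpha$, which gives the stated bounds on $H$, $\Ent$ and $h$.

By Lemma~\ref{lem:count}, at least $K-1-\sqrt K\ge K/2$ types are not $\alpha$-light. For such a type $r$, either $\P(u_r>\alpha)\ge1/16$, or its arm shows a cost of $1$ with probability at least $1/16$. The expected spend on this arm is $\E u_r/\alpha$, and in both cases it is at least $1/16$. So the average of $\E J$ over the family is at least $K/32$.
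\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ent}}]
Use model (i) with $w_a=c_a$, so that the arm of type $r$ has price $g_r$. Let $\Gamma=\sum_rg_r$, and let $\bar J\ge\sum_rg_r\E u_r$ be the average expected cost, which we may assume finite. By Markov's inequality, type $r$ is $(1+8\E u_r)$-light.

Order the dyadic classes of $(g_r)$ by increasing minimum of $\E u_r$. Let $\alpha_k$ be this minimum and $\Gamma_k$ the sum of $g_r$ in the $k$-th class. Lemma~\ref{lem:count} gives $\log k\le7(1+8\alpha_k)$. By Gibbs' inequality,
\[
\sum_k\Gamma_k\log(\Gamma/\Gamma_k)\le\sum_k\Gamma_k\log(2k^2)\le C(\Gamma+\bar J).
\]
Also $\bar J\ge\Gamma L\ge\Gamma$, by \eqref{eq:TH} and \eqref{eq:lb}. On each instance $h_1\le\max_rg_r$, because $c_1$ is the smallest cost. Hence $H\le2\Gamma$ and $H\,\Ent\le\sum_k\Gamma_k\log(\Gamma/\Gamma_k)+H\log2$. So every instance has $H(L+\Ent)\le C\bar J$, and some instance has $\E J\ge\bar J$.
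\end{proof}

\subsection{Proof of Theorem~\ref{thm:thr}}

The next lemma holds for every family in Assumption~\ref{ass:rew}.

\begin{lemma}\label{lem:com}
Let $a\ne\star$, $b>0$ and $0<\theta\le1/2$. Let $E$ be a set of finished histories of a procedure. Suppose $E$ has probability at most $e^{-b}$ whenever $\mu_\star$ and $\mu_a$ are replaced by a common $\lambda\in[\mu_a,\mu_\star]$. If $n,m\in[0,\infty]$ are deterministic and $G_a(n,m)\le(1-\theta)b$, then
\[
\P(E,\ N_\star\le n,\ N_a\le m)\le34/(v^2\theta^2b).
\]
\end{lemma}
\begin{proof}
Take the $\lambda$ that attains $G_a(n,m)$. The log-likelihood ratio of a reward of mean $\mu$ against $\lambda$ has mean $d(\mu,\lambda)$ and variance at most $(\mu-\lambda)^2/v^2\le2d(\mu,\lambda)/v^2$. Apply Kolmogorov's inequality at height $\theta b/4$ to the first $n$ rewards of $\star$ and the first $m$ rewards of $a$. Outside an event of probability $32/(v^2\theta^2b)$, the total log-likelihood ratio is at most $(1-\theta/2)b$ whenever $N_\star\le n$ and $N_a\le m$. By change of measure, the remaining event has probability at most $e^{-\theta b/2}\le2/(\theta b)$.
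\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:thr}}]
\emph{The case $\ell L\to\infty$.} For costs in $[\ell,1]$ we have $H\ge K\ell$, $h\le\Delta^{-2}$ and $D\le K$. So $R/T^*$ is at most $1/\ell$ plus a constant depending on $\boldsymbol\mu$. Theorem~\ref{thm:main} and \eqref{eq:lb} give $\rho\to1$.

\emph{An upper bound of $2$.} Fix $\theta>0$ and ignore the costs. Pull every arm $\lceil\sqrt L\rceil$ times, obtaining an empirical best arm $\hat a$ and empirical gaps $\hat\Delta_a$. Draw $n_a=\lceil4(1+\theta)L/\max(\hat\Delta_a,1/L)^2\rceil$ fresh rewards from each arm. Return $\hat a$ if its fresh unclipped average exceeds that of every other arm $a$ by $\sqrt{2\log(2/\delta)(1/n_{\hat a}+1/n_a)}$. Otherwise run $\Meet(\delta/2)$ as if all costs were $1$.

This algorithm is $\delta$-PAC. A fixed deviation in the first phase has probability $e^{-\Omega(\sqrt L)}$, so $n_a/L\to4(1+\theta)/\Delta_a^2$ in mean. The thresholds are then asymptotically at most $\Delta_a/\sqrt{1+\theta}$. So $\Meet$ is called with probability $o(1)$ and adds $o(L)$ expected pulls. Thus $\E J\le(4+4\theta+o(1))HL$ uniformly in the costs, and \eqref{eq:TH} gives $\limsup\rho\le2$.

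\emph{Lower bounds.} Here $G_a(n,m)=\Delta_a^2/(2/n+2/m)$. For $\theta\in(0,1)$, the compact set $\{G_a\le1-\theta\}\subset[0,\infty]^2$ is covered by finitely many boxes $[0,n]\times[0,m]$ with $G_a(n,m)\le1-\theta/2$. So Lemma~\ref{lem:com} gives, uniformly over $\delta$-PAC algorithms and cost laws,
\begin{equation}\label{eq:feas}
\P\big(N/((1-\theta)L)\text{ is feasible}\big)\to1 .
\end{equation}

Suppose $\ell L$ is bounded along a sequence $\delta\to0$, and fix $k>1$. In instance $0$, all costs equal $\ell$. In instance $e\in\{\star,a_2\}$, arm $e$ instead costs $1$ with probability $p=(k-1)\ell/(1-\ell)$ and $\ell$ otherwise, so its mean cost is $k\ell$. Write $T^*=k\ell t_e$ for this instance. Then $t_e$ does not depend on $\ell$, and $t_e\to2/\Delta^2$ as $k\to\infty$.

Let $f_e(N)=\sum_ac_aN_a/(T^*L)$, with $c$ and $T^*$ those of instance $e$. Then $f_e\ge N_e/(t_eL)$. Put $\psi(x)=(\min(x,4)-1)_+$. Since $x\ge\min(x,1)+\psi(x)$, \eqref{eq:feas} gives $\E_ef_e\ge1-o(1)+\E_e\psi(f_e)$.

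Let $n=\lceil4L\max_et_e\rceil$. With probability $(1-p)^n$, the first $n$ costs of arm $e$ equal $\ell$. The runs on instances $e$ and $0$ with the same rewards then agree until they stop or $f_e\ge4$. Hence $\E_e\psi(f_e)\ge(1-p)^n\,\E_0\psi(f_e)$.

A feasible $y$ has $y_\star+y_{a_2}\ge8/\Delta^2$, and $\psi(x)+\psi(x')\ge\min(x+x',4)-2$. So \eqref{eq:feas} gives $\E_0[\psi(f_\star)+\psi(f_{a_2})]\ge2(1-\varepsilon_k)-o(1)$, where $\varepsilon_k\to0$ as $k\to\infty$. Therefore
\[
\rho\ge1+(1-p)^n(1-\varepsilon_k)-o(1).
\]
Since $pn$ is bounded, a large $k$ gives $\liminf\rho>1$. If $\ell L\to0$, then $(1-p)^n\to1$ for each $k$, and $\liminf\rho\ge2$.
\end{proof}

\section{Proof Roadmap and Common Lemmas}

Lemma~\ref{lem:spend} compares spend with numbers of pulls, and is the only source of $D$. Lemma~\ref{lem:code} is the only source of $\Ent$. Together they bound the spend of a scan (Lemma~\ref{lem:scan}), which we use for both upper bounds. Infinitely many pulls have infinite spend almost surely, so a finite bound on spend also proves termination.

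Within a routine or thread, the successive costs of each arm are i.i.d. For $0<\eta\le1/2$, attach to it the variables
\[
\xi_a=c_a+\sup_{m\ge0}\big(|S_a(m)-c_am|-\eta c_am\big),\qquad\Xi=\sum_a\xi_a .
\]

\begin{lemma}\label{lem:spend}
We have $\E\,\Xi\le R/\eta$ and, for all $a$ and $m$,
\[
|S_a(m)-c_am|\le\eta c_am+\xi_a,\qquad S_a(m+1)\le(1+4\eta)S_a(m)+4\xi_a .
\]
In particular, one pull takes the total spend from $s$ to at most $(1+4\eta)s+4\Xi$.
\end{lemma}
\begin{proof}
A random walk with drift $-g<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2g)$ \citep{Ki}. Using both signs gives $\E\xi_a\le c_a+\sigma_a^2/(\eta c_a)$, and $c_a\le h_a$. The first displayed bound holds by definition, even with $\xi_a-c_a$ in place of $\xi_a$. Applying it at $m$ and $m+1$ gives the second, as $(1+\eta)/(1-\eta)\le1+4\eta\le3$.
\end{proof}

\begin{lemma}\label{lem:code}
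Give each arm of a set $\mathcal A$ an integer level $j_a\ge i_a$ and an integer rank $k_a\ge1$, with distinct ranks within each level. Then for every $B>0$,
\[
\sum_{a\in\mathcal A}h_a\log_+\frac B{k_a2^{j_a}}\le H(2+\Ent)+\sqrt{HB}.
\]
\end{lemma}
\begin{proof}
Write the ratio as $\frac BH\cdot\frac H{H_{i_a}}\cdot\frac{H_{i_a}}{k_a2^{j_a}}$. The first two factors contribute at most $\sqrt{HB}$ and $H\,\Ent$. Since $h_a\le2^{i_a}$ and $\sum_{k\ge1}\log_+(x/k)\le x$, the third contributes at most $\sum_i\sum_{j\ge i}2^iH_i2^{-j}=2H$.
\end{proof}

We also use the following inequality for $B\ge1$, which follows from $B\le(16+h)\max(1,B/h)$:
\begin{equation}\label{eq:ll}
h\log(1+\log_2B)\le C\big(h\log\log(16+h)+\sqrt{hB}\big).
\end{equation}

\begin{lemma}\label{lem:scan}
Consider an initial part of a scan of resolution $q=1/\eta$. Let $A\ge1$, and let $s,z_a\ge0$ be possibly random. Suppose that whenever the scan pulls an arm $a$ while its spend exceeds $s$, the latest checkpoint $m$ of $a$, if there is one, satisfies $c_am\le z_a+Ah_a\gamma$. Then the spend never exceeds
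\[
(1+C\eta)\Big(s+\sum_az_a\Big)+C(\Xi+A^2qR).
\]
\end{lemma}
\begin{proof}
Fix a finite time. Let $X_a$ be the spend on $a$ and $W=1+\sum_aX_a$. The arms whose last pull began at total spend at most $s$ account for at most $(1+4\eta)s+4\Xi$.

For any other arm, let $m$ be the latest checkpoint before its last pull, or $m=0$ if there is none. The definition of checkpoints and Lemma~\ref{lem:spend} give $X_a\le(1+4\eta)2^\eta S_a(m)+4\xi_a$. If $m=0$, or if the level $j_a$ of $m$ is below $i_a$, then $S_a(m)\le2h_a$. Let $\mathcal A$ be the set of remaining arms and $\gamma_a$ their penalties at $m$. They satisfy $X_a\ge2^{j_a}\ge h_a$ and $S_a(m)\le(1+\eta)(z_a+Ah_a\gamma_a)+\xi_a$. Thus
\begin{equation}\label{eq:W}
W\le(1+C\eta)\Big(s+\sum_az_a\Big)+C\Big(R+\Xi+A\sum_{a\in\mathcal A}h_a\gamma_a\Big).
\end{equation}
We bound the sum of $h_a(\gamma_a-\log(6q))$ over three parts of $\mathcal A$.

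\emph{Arms with $2^{j_a}\le W_a$.} Let $k_a$ be the value of $k_{j_a}$ when $a$ is reached. These ranks are distinct within a level, since $X_a\ge2^{j_a}$ raises that count. As $W_a\le W$, Lemma~\ref{lem:code} bounds the sum by $2R+\sqrt{HW}$.

\emph{Arms with $2^{j_a}>W_a$ and $W_a<h$.} All but the last of them are included in the value $W_a<h$ of the last. So their prices sum to at most $2h$. Each has $\gamma_a-\log(6q)\le2\log(1+\log_2W)$, and \eqref{eq:ll} bounds the sum by $C(R+\sqrt{hW})$.

\emph{Arms with $2^{j_a}>W_a\ge h$.} Each of them at least doubles $W_a$, so the $r$-th has $W_a\ge2^{r-1}h$. Here $\gamma_a-\log(6q)\le2\log(1+\log_2(W/W_a))\le C\sqrt{W/W_a}$, so the sum is at most $C\sqrt{hW}$.

Hence $\sum_{\mathcal A}h_a\gamma_a\le C(R\log q+\sqrt{HW})$. Insert this in \eqref{eq:W}, use $CA\sqrt{HW}\le\eta W+C^2A^2qH$, and solve for $W$.
\end{proof}

\section{Cumulative Cost Upper Bound for $\Meet$}

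In this section Lemma~\ref{lem:spend} is used with $\eta=1/2$.

\begin{lemma}\label{lem:find}
If $B\ge CR$, then $\Find(B)$ returns $\star$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
Condition on all cost sequences. The length and penalty of a turn, and whether it ends in an update, are then determined when it starts. The turns of one arm end at distinct levels, so the sum of $2^j$ over all updates is at most $2B$. The updates of $\star$ therefore satisfy $\sum e^{-\gamma}\le1/100$. By \eqref{eq:ch}, with probability at least $0.99$ the index of $\star$ is never below $\mu_\star$.

The costs of an arm $a\ne\star$ divide its infinite reward sequence into turns. Let $M_a$ be the largest length of a turn whose empirical mean exceeds $\mu_a+\Delta_a/2$, or zero. Each turn is at least as long as all earlier ones together, so each dyadic range contains at most two lengths. By \eqref{eq:ch}, $\E M_a\le C/\Delta_a^2$.

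Suppose the index of $\star$ is never below $\mu_\star$, and consider the last turn that $a$ starts. If it is the first, the spend on $a$ is at most $4\xi_a$. Otherwise the previous turn ended at some pull $m$, with length $n\ge m/2$, level $j_a$ and penalty $\gamma_a$. It left an index of at least $\mu_\star$, so $n\le M_a+8\gamma_a/\Delta_a^2$. The last turn ends by pull $2m$, or its final pull starts at spend below $2S_a(m)$. By Lemma~\ref{lem:spend}, the spend on $a$ is at most $6S_a(m)+7\xi_a$.

If $j_a<i_a$, then $S_a(m)\le2h_a$. Otherwise we use $S_a(m)\le3c_aM_a+24h_a\gamma_a+\xi_a$ and Lemma~\ref{lem:code}. The total spend on suboptimal arms is thus at most $C(\Xi+\sum_ac_aM_a+R+\sqrt{HB})$. This variable has mean at most $C(R+\sqrt{RB})$. For $B/R$ large, it is below $B/2$ with probability at least $0.99$, and then $\star$ has the largest spend.
\end{proof}

\begin{lemma}\label{lem:floor}
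Run the floor thread alone, and let $s$ be its spend when $F\ge\mu_\star-\Delta/2$ first holds. Then $\E s\le C(HL+R)$.
\end{lemma}
\begin{proof}
Since $B_1=1$ and $B_{t+1}\ge3B_t$, we have $t\le1+\log_2B_t$. Let $B^*=C(HL+R)$ with $C$ large. By \eqref{eq:ll}, $B_t\ge B^*$ implies $B_t\ge96h\log(100t^2/\delta)$.

Consider such an epoch, conditionally on the past. With probability at least $0.98$, $\Find$ returns $\star$. By Lemma~\ref{lem:spend} and Markov's inequality, the next stage has $n\ge B_t/(3c_\star)$ except with probability $0.01$. In that case the subtracted width is at most $\Delta/4$, and $\hat\mu\ge\mu_\star-\Delta/4$ except with probability $0.01$. So the epoch fails to give $F\ge\mu_\star-\Delta/2$ with probability at most $0.04$.

Applying Lemma~\ref{lem:spend} to the two stages gives $B_{t+1}\le7B_t+4\Xi_t$, where $\Xi_t$ has conditional mean at most $4R$. So, conditionally, $\E B_{t+1}\le8B_t$ and $\E[B_{t+1};\text{failure}]\le B_t/2$.

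Let $t_0$ be the first epoch with $B_t\ge B^*$. Lemma~\ref{lem:spend} for the whole thread, used at the last pull of each stage of epoch $t_0-1$, gives $B_{t_0}\le1+21B^*+16\Xi$. Hence $\E s\le8\sum_{r\ge0}2^{-r}\E B_{t_0}\le CB^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:meet}}]
Consider one scan before it reaches $\star$. If it pulls $a$ while its spend exceeds $s$, then the floor thread has also spent more than $s$. So $F\ge\mu_a+\Delta_a/2$. Let $M_a$ be the last $m$ with $\hat\mu_{a,m}>\mu_a+\Delta_a/4$. Since $a$ has not been dismissed, its latest checkpoint satisfies
\[
c_am\le z_a+32h_a\gamma,\qquad z_a=c_aM_a+32h_a\log(4/\delta),\qquad\E\,c_aM_a\le32h_a .
\]
By Lemmas~\ref{lem:scan} and~\ref{lem:floor}, there is a variable $\bar W$ of mean at most $C(HL+R)$ that bounds the spend of each scan before it reaches $\star$.

While the scans have not met, at least one of them has not reached $\star$. So every pull is made by a thread whose spend is at most $\bar W$. By Lemma~\ref{lem:spend}, each thread spends at most $3\bar W+4\Xi$, with its own $\Xi$. Taking expectations completes the proof.
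\end{proof}

\section{Cumulative Cost Upper Bound for $\RAC$}

In this section $C$ may depend on $v$, and $\eta$ is small in terms of $v$. Note that $\kappa\ge1/(1-\eta)$. On $[\min_a\mu_a,\mu_\star]$, both partial derivatives of $d(x,\lambda)$ are at most $|x-\lambda|/v$ in absolute value. So if $x',\lambda'$ arise by moving $x,\lambda$ towards each other by a total of at most $2\eta|x-\lambda|$, then
\begin{equation}\label{eq:pert}
d(x',\lambda')\ge(1-4\eta/v)\,d(x,\lambda)\ge d(x,\lambda)/\kappa .
\end{equation}

\begin{lemma}\label{lem:cert}
Let $y$ be feasible, $b\ge\eta^{-9}$ and $n\ge\kappa^2by_\star$. There is $Y\ge0$ with $\E Y\le C\eta^{-5}R$ such that, with probability at least $1-\eta^2$, the scan in $\Cert(\star,n,b)$ ends with spend at most $(1+C\eta)\,b\sum_{a\ne\star}c_ay_a+Y$.
\end{lemma}
\begin{proof}
Since $b\ge\eta^{-9}$, we have $\beta\le\kappa b$ and so $n\ge\kappa\beta y_\star$. As $y_\star\ge2v/\Delta^2$, \eqref{eq:ch} gives $\hat\mu_{\star,n}\ge\mu_\star-\eta^2\Delta$ except with probability $e^{-vb\eta^4}\le\eta^2$. Assume this holds. Let $M_a$ be the last $m$ with $\hat\mu_{a,m}>\mu_a+\eta^2\Delta_a$, so that $\E\,c_aM_a\le2h_a/\eta^4$.

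We claim that \eqref{eq:test} holds at any checkpoint with $m>M_a$ and $m\ge\kappa\beta y_a+8\gamma/(\eta\Delta_a)^2$. Write $d^+$ and $d^-$ for the two divergences in \eqref{eq:test}.

If $\lambda<\mu_a+\eta\Delta_a$, monotonicity and \eqref{eq:pert} give $nd^+\ge\beta y_\star d(\mu_\star,\mu_a)\ge\beta$. Otherwise $d^-\ge(\eta\Delta_a)^2/8$, so the expression in \eqref{eq:test} is at least $\kappa\beta(y_\star d^++y_ad^-)$. For $\lambda\le\mu_\star-\eta\Delta_a$, applying \eqref{eq:pert} to both terms bounds this below by $\beta G_a(y_\star,y_a)\ge\beta$. For larger $\lambda$, it is at least $\beta y_ad(\mu_a,\mu_\star)\ge\beta$. This proves the claim.

Now apply Lemma~\ref{lem:scan} with $s=0$, $z_a=c_aM_a+\kappa^2bc_ay_a$ and $A=8/\eta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $J_M\le\infty$ and $J_B$ be the spends of the main and backup threads, each run alone. The two runs are independent, and $\E J_B\le C(H\bar L+R)$. The main thread pulls only at spend below $J_B/\eta$, and the backup only at spend at most $\eta J_M$. Lemma~\ref{lem:spend} with parameter $1/2$ gives
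\begin{equation}\label{eq:race}
J\le\min\{4J_B/\eta,\ (1+3\eta)J_M\}+\Xi',\qquad\E\,\Xi'\le16R .
\end{equation}
If $H\bar L\le\eta^{-12}R$, this already gives $\E J\le C\eta^{-13}R$. So assume
\[
Hb\ge\eta^{-9}R,\qquad\text{and hence}\qquad b\ge\eta^{-9}.
\]
We follow the main thread and discard events of total probability at most $C\eta^2$.

\emph{Step 1: the first run finds the scale.} By Proposition~\ref{prop:meet}, Theorem~\ref{thm:meet} and Markov's inequality, we may assume $\hat a=\star$ and $J_1\le Hb/\eta^2$. We have $G_a(\infty,vb/\Delta_a^2)\le b/2$ and $G_{a_2}(vb/\Delta^2,\infty)\le b/2$. So by Lemma~\ref{lem:com} and Proposition~\ref{prop:meet}, for every arm $a$, this run returns $\star$ with $N_a\le vb/\Delta_a^2$ with probability at most $C/b$. By Markov's inequality we may assume that such arms have total price at most $H/2$. Then $\sum_ac_aN_a\ge vHb/2$. Lemma~\ref{lem:spend} with parameter $1/2$ gives $J_1\ge vHb/4-\Xi$, so we may assume
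\[
vHb/8\le J_1\le Hb/\eta^2 .
\]

\emph{Step 2: the winning trial is cheap.} Condition on the first run. There are at most $C\eta^{-2}$ trials. Each has $\Xi>\eta Hb$ with probability at most $\eta^7$, so we may assume that none does.

Let $y^*$ attain $T^*$ and put $s_0=\kappa^3bc_\star y^*_\star+\eta Hb$. By \eqref{eq:TH}, $\eta^3\le s_0/J_1\le C$, so some trial has $s\in[s_0,(1+\eta)s_0]$. By Lemma~\ref{lem:spend} it has $n_s\ge\kappa^2by_\star^*$. Since $n_s$ depends only on costs of $\star$, Lemma~\ref{lem:cert} applies conditionally on it. Moreover $Y\le\eta Hb$ except with probability $C\eta^3$. By \eqref{eq:TH}, this trial, run alone, ends with spend at most $(1+C\eta)bT^*$.

So no trial pulls at a larger spend. By Lemma~\ref{lem:spend}, all trials together spend at most $C\eta^{-2}Hb$, and the counts of the winning trial satisfy
\begin{equation}\label{eq:win}
c_\star n+\sum_{a\ne\star}c_aN_a\le(1+C\eta)\,bT^* .
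\end{equation}

\emph{Step 3: the winning counts are almost feasible.} In a trial run alone, call $a\neq\star$ \emph{short} if the trial ends with $G_a(n_s,N_a)\le(1-\eta)b$. Condition on $n_s$, and take the largest $m\in[0,\infty]$ with $G_a(n_s,m)\le(1-\eta)b$. Lemma~\ref{lem:com} and Proposition~\ref{prop:rac} show that $a$ is short with probability at most $C\eta^7$. By Markov's inequality and a union bound over trials, we may assume that in every trial $a_2$ is not short and the short arms have total price at most $\eta^3H$.

For the winning trial define
\[
y_\star=\kappa^2n/b,\qquad y_a=\kappa N_a/b\ \text{ if $a$ is not short},\qquad y_a=2/(\eta\Delta_a)^2\ \text{ if $a$ is short}.
\]
We check that $y$ is feasible. The constraint of an arm that is not short holds because $\kappa(1-\eta)\ge1$. Let $a$ be short. Since $a_2$ is not short, $y_\star d(\mu_\star,\mu_a)\ge y_\star d(\mu_\star,\mu_{a_2})\ge\kappa$. So \eqref{eq:pert} gives $y_\star d(\mu_\star,\lambda)\ge1$ for $\lambda\le\mu_a+\eta\Delta_a$. For larger $\lambda$ we have $y_ad(\mu_a,\lambda)\ge1$. Finally, \eqref{eq:win} and \eqref{eq:TH} give $\sum_ac_ay_a\le(1+C\eta)T^*$.

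\emph{Step 4: the final test.} It pulls $\star$ exactly $\lceil\kappa^2\bar Ly_\star\rceil$ times, at conditional expected spend at most $\kappa^2\bar Lc_\star y_\star+H$. Lemma~\ref{lem:cert} applies with $\bar L$ in place of $b$. The earlier steps spent at most $C\eta^{-2}Hb=C\eta H\bar L$. So there is an event $\mathcal G$, independent of $J_B$, with
\[
\P(\mathcal G^c)\le C\eta^2,\qquad\E[J_M;\mathcal G]\le(1+C\eta)T^*\bar L+C\eta^{-5}R .
\]
In \eqref{eq:race}, use the second entry of the minimum on $\mathcal G$ and the first on $\mathcal G^c$. The latter contributes at most $C\eta(H\bar L+R)$. In both cases we have shown $\E J\le(1+C\eta)T^*\bar L+C\eta^{-13}R$. Since $T^*\log2\le4R$, taking $q=\lceil C/\varepsilon\rceil$ with $C$ large proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Choose $k=k(\delta)\to\infty$ so slowly that $C_{1/k}k^{14}=o(L)$. Run $\RAC$ with $v=\varepsilon=1/k$, replacing every observed cost $x$ by $\min(x,k)+1/k$. The new costs satisfy Assumption~\ref{ass:cost}, with means $c_a^k\to c_a$ and $D\le K(k+1)$. On a fixed instance, $R=O(k)$ and $v$ is eventually a valid bound.

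Theorem~\ref{thm:main} gives $\sum_ac_a^k\E N_a\le(1+1/k)T^*(c^k)L+o(L)$. We have $\limsup c_a/c_a^k\le1$ for each $a$. Also $\limsup T^*(c^k)\le T^*(c)$, since $T^*$ is an infimum of linear functions of $c$. This proves \eqref{eq:old}.
\end{proof}

\section{$\delta$-PAC Analysis for $\Meet$ and $\RAC$}

Condition on everything before a scan reaches arm $a$, and on the cost sequence of $a$ in that scan. Its checkpoints and penalties are then fixed, and its rewards are still i.i.d. By \eqref{eq:ch} and \eqref{eq:kraft}, the variable
\[
U_a=\sup_{\text{checkpoints }m}\big(m\,d^-(\hat\mu_{a,m},\mu_a)-\gamma\big)_+
\]
conditionally satisfies $\P(U_a>z)\le e^{-z}$ for all $z\ge0$. Put $U_a=0$ if $a$ is never reached.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:meet}}]
Some arm $a'\ne a$ has maximal mean, and returning $a$ requires a scan to dismiss it. The sample sizes used to update $F$ depend only on the past and on costs. So \eqref{eq:ch} shows that $F\le\mu_{a'}$ at all times, except with probability $\sum_t\delta/(4t^2)\le\delta/2$. When this holds, a scan dismisses $a'$ only if $U_{a'}>\log(4/\delta)$. That has probability at most $\delta/4$ for each of the two scans.
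\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rac}}]
Let $U=n\,d^+(\hat\mu_{\hat a,n},\mu_{\hat a})$, and take $\lambda=\mu_a\ge\mu_{\hat a}$ in \eqref{eq:test}. Since $d^+$ is nonincreasing in its second argument, dismissing $a$ requires $U+U_a\ge\beta$. By \eqref{eq:ch} and the conditional bound on $U_a$, this sum is stochastically dominated by a sum of two independent standard exponentials. So the probability is at most $(1+\beta)e^{-\beta}=e^{-b}$.

The last step of the main thread uses fresh pulls, so it gives a wrong answer with probability at most $e^{-\bar L}=\delta/2$. The same bound holds for the backup, by Proposition~\ref{prop:meet}. Finally, $\RAC$ stops almost surely by Theorem~\ref{thm:meet} and \eqref{eq:race}, neither of which uses the validity of $v$.
\end{proof}

\end{document}
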